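# The Limits of Scheduling and Pumping in Quantum Jackson Networks with Exponential Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the classical capacity of a quantum Jackson network can be raised by abandoning Poisson pumping and first-come-first-served (FCFS) service. Coherence times are exponential and the routing probabilities are fixed. A controller may reorder, preempt and discard qubits, but sees neither the messages nor the erasures. We obtain the exact capacity region of every such network. For a tandem with arbitrary service rates, we then show that one explicit parameter $v$ governs the gain over the best Poisson–FCFS scheme. The gain lies between $ev$ and $4v+O(1)$, and it is at most $e/2+o(1)$ as $v\to0$, uniformly in the number of nodes. The constants $e$, $4$ and $e/2$ are best possible. With $k$ sources on a tandem, the largest gain as $v\to0$ lies between $k/2$ and $ek/2$.

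## I. Introduction

A qubit that waits in a buffer decoheres. Sending qubits into a network more quickly therefore increases their number but lowers their chance of survival. Mandalapu and Jagannathan [1] studied this trade-off in Jackson networks of erasure queue-channels. For a tandem with service rates $\mu_1,\dots,\mu_m$, decoherence rate $\kappa$, Poisson pumping at rate $\lambda$ and FCFS service, they obtained the capacity

$$C_t(\lambda)=\lambda\prod_{i=1}^m\frac{\mu_i-\lambda}{\kappa+\mu_i-\lambda}\quad\text{bits/sec},\tag{1}$$

and optimized $\lambda$ for identical nodes.

In this paper, we ask how much more the same servers can deliver. A source could react to congestion, and a node could let fresh qubits pass stale ones. Our converse covers all such rules that are blind to the messages and the erasures, even if they know every future service epoch.

For $m$ identical nodes of rate $\mu\ge\kappa$, the answer has a threshold at $m\asymp(\mu/\kappa)^2$. Far below it, control improves the maximum of (1) by a factor of at most $e/2+o(1)\approx1.36$. Far above it, the gain grows linearly with $m$.

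### A. Related Work and Contributions

The capacity of a single erasure queue-channel is derived in [2]. Work on controlling one queue includes the choice of arrival distribution [3], qubit generation for a buffer of size two [4], and the optimality of last-in-first-out service for fidelity [5].

The advantage of serving fresh jobs first is also known in networks. Towsley and Baccelli [6] proved that, among non-preemptive disciplines in a tandem, serving the largest reference time first maximizes lag in the convex order. Bedewy, Sun and Shroff [7] proved that freshest-first service minimizes the age of information. Our optimal policy is of this kind, and we do not claim the rule as new. These works do not evaluate the optimal network capacity or bound its distance from (1).

Our contributions are the exact capacity region (Theorems 1 and 3), sharp bounds on the gain for one source (Theorem 2), and the order of the gain for several sources (Theorem 4). Theorem 3 gives, for controlled networks, the Pareto frontier whose FCFS counterpart is proposed for study in [1].

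The main technical step is Proposition 1, an estimate for the output of an initially empty tandem that is uniform in the length, the rates and the time. Its leading term is the known shape function of inhomogeneous last passage percolation [8]. The idea of comparing stationary systems at nearby rates comes from that literature [9]. Last passage percolation was recently applied to a different problem on tandems of erasure channels in [10].

## II. Preliminaries & System Model

### A. System Model

There are finitely many sources $s\in\mathcal S$, finitely many intermediate nodes $i\in\mathcal I$, and one destination. A qubit from source $s$ enters node $i$ with probability $a_{si}$, where $\sum_{i\in\mathcal I}a_{si}=1$.

Each node $i$ has an independent Poisson clock of rate $\mu_i$, and at each tick it may release one of its qubits. This describes an exponential server with preemption. A released qubit is routed by an independent draw from a fixed routing matrix. Loops are allowed.

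A qubit that spends time $W$ in the network is erased with probability $1-e^{-\kappa W}$, independently of the others given the sojourn times. For this law, the repeater-assisted and repeater-less models of [1] coincide.

The network starts empty and runs for a time $H$. Each source independently encodes a message into a sequence of possibly entangled qubits. The destination knows the source, sequence number and timing of every delivered qubit. A rate vector is achievable if the error probability can be made to vanish as $H\to\infty$. The capacity region is the closure of the set of achievable vectors.

### B. Types of Control

A *policy* chooses which qubit, if any, is released at each tick, and it may discard qubits. We consider two settings.

1. *Poisson pumping:* source $s$ inserts qubits as a Poisson process of a given rate $\lambda_s$. Stability is not required.
2. *Free pumping:* the policy also chooses the insertion times, finitely many in each bounded interval.

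A policy may use randomization, all past movements of qubits, and all past and future clock ticks and Poisson insertion times. It may not depend on the messages, on the erasures, or on routing draws not yet made. In particular, timing carries no information, as in [1].

## III. Building Block: The Controlled Tandem Queue-channel

Consider one source and $m$ nodes in series, and let $\mu=\min_i\mu_i$. Write $C^*$ for the capacity under free pumping. Define

$$C_P=\max_{0<\lambda<\mu}C_t(\lambda),\qquad \Gamma=\frac{C^*}{C_P},\qquad v=\sum_{i=1}^m\frac{\kappa^2}{\mu_i(\mu_i+\kappa)}.$$

We call $\Gamma$ the *gain*.

Suppose that node 1 has an unlimited supply of qubits, the other nodes start empty, and no nonempty node idles. Let $G_n$ be the time of the $n$th delivery. Let $D(t)$ be the number of deliveries by time $t$, and put $\bar D(t)=\mathbb E D(t)$. It is standard [11] that $G_n$ is a last passage time: the largest weight of an up-right lattice path from $(1,1)$ to $(n,m)$, where the sites $(j,i)$ have independent exponential weights of rate $\mu_i$.

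**Theorem 1.** *The capacity of the tandem under free pumping is*

$$C^*=\kappa^2\int_0^\infty e^{-\kappa t}\bar D(t)\,dt=\kappa\sum_{n\ge1}\mathbb E e^{-\kappa G_n}.\tag{2}$$

*Under Poisson pumping at rate $\lambda$, the capacity is (2) evaluated with an extra first node of rate $\lambda$. It is attained by always releasing the freshest qubit.*

*Proof.* This is the single-source case of Theorem 3, whose proof does not use this section. The second equality follows from $\bar D(t)=\sum_n\mathbb P(G_n\le t)$. The output of a node of rate $\lambda$ with unlimited supply is a Poisson source. ∎

To compare (2) with (1), define

$$N(\lambda)=\sum_i\frac{\lambda}{\mu_i-\lambda},\qquad f(t)=\sup_{0\le\lambda<\mu}\{\lambda t-N(\lambda)\}.$$

**Proposition 1.** *There is an absolute constant $c_0$ such that, for every tandem, every $t\ge0$ and every $\varepsilon\in(0,1]$,*

$$f(t)\le\bar D(t)\le(1+\varepsilon)f(t)+c_0\varepsilon^{-10}\,\mathbb P(G_1\le t).$$

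*Proof.* See Appendix VI-A. ∎

The factor $\mathbb P(G_1\le t)$ matters because capacities can be exponentially small in $m$. A constant error term would overwhelm them in (2).

**Theorem 2.** *There is an absolute constant $c$ such that every tandem satisfies*

$$ev\le\Gamma\le4v+c,\tag{3}$$

*and every tandem with $v\le1$ satisfies*

$$\Gamma\le\frac e2+c\,v^{1/22}.\tag{4}$$

*None of the constants $e$, $4$ and $e/2$ can be improved.*

*Proof.* See Appendix VI-B. ∎

*Remarks:* Since $\Gamma\ge1$, the gain is always of order $1+v$. Large pumping rates are not needed for this when $\kappa\le\mu$. Poisson pumping at the stable rate $\mu/2$, with freshest-first service, then gains at least $ev/3$. The same scheme gives our example with gain tending to $e/2$. It needs only a time stamp on each qubit.

For identical nodes we can say more. Let $L_n$ be the largest eigenvalue of an $n\times n$ GUE matrix with entries of unit variance.

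**Corollary 1.** *Let $\mu_i=\mu$ for all $i$.*

*(a) If $m$ is fixed and $\kappa/\mu\to0$, then*

$$\mu-C^*\sim\frac{\sqrt\pi}{2}\,\mathbb E[L_m]\sqrt{\mu\kappa},\qquad \mu-C_P\sim2\sqrt{m\mu\kappa}.$$

*(b) If $\kappa=\mu\sqrt{\theta/m}$ with $\theta>0$ fixed, then*

$$\lim_{m\to\infty}\Gamma=\theta e^{1-\theta/2}\sum_{n\ge1}\mathbb E e^{-\sqrt\theta L_n}.$$

*Proof.* See Appendix VI-B. ∎

Since $\mathbb EL_m\sim2\sqrt m$, the ratio of the two losses in (a) tends to $\sqrt\pi/2\approx0.886$ as $m$ grows. In this limit, no policy removes even 12% of the loss caused by decoherence. Part (b) gives the exact gain at the threshold.

## IV. Capacity Region of a Controlled Quantum Jackson Network

We now allow any topology and several sources.

**Definition 1.** For $w\in[0,1]^{\mathcal S}$, let $\tau_s=\kappa^{-1}\ln(1/w_s)\in[0,\infty]$. The *reference network* starts empty, releases a qubit at every tick of a nonempty node, and switches source $s$ on at time $\tau_s$.

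- Under Poisson pumping, the source then inserts at rate $\lambda_s$.
- Under free pumping, every node $i$ with $a_{si}>0$ has an unlimited supply from time $\tau_s$ on.

Let $\bar D_w(t)$ be the mean number of deliveries by time $t$, and put

$$h(w)=\kappa^2\int_0^\infty e^{-\kappa t}\bar D_w(t)\,dt.$$

The *stamp* of a qubit inserted by source $s$ at time $b$ is $b-\tau_s$.

### A. Main Results

**Theorem 3.** *In either pumping setting, the capacity region is*

$$\mathcal C^*=\Big\{R\ge0:\ \sum_s w_sR_s\le h(w)\ \text{ for all }w\in[0,1]^{\mathcal S}\Big\}.$$

*Under Poisson pumping, the value $h(w)$ is attained by always releasing the qubit with the largest stamp.*

*Proof.* See Appendix VI-C. ∎

*Remarks:* The theorem uses no independence of sojourn times. Under FCFS, that independence can fail when qubits overtake one another [12].

Now let $k$ sources each feed one node of a common tandem. Its routes are overtake-free, so the stationary FCFS sojourn times along a route are independent and exponential [13]. With Poisson pumping and net arrival rates $\xi_i<\mu_i$, source $s$ has the capacity given in [1]:

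$$r_s=\lambda_s\prod_{i\text{ on the route of }s}\frac{\mu_i-\xi_i}{\kappa+\mu_i-\xi_i}.\tag{5}$$

Let $\mathcal C_P$ be the region obtained from all such vectors by time sharing, lowering rates and taking the closure. The gain $\Gamma$ is now the least factor for which the free-pumping region $\mathcal C^*$ lies in $\Gamma\mathcal C_P$. The parameter $v$ refers to the whole tandem.

**Theorem 4.** *Every tandem with $k$ sources and $v\le1$ has $\Gamma\le k(e/2+cv^{1/22})$. For every $k$, there is a sequence of such tandems with $v\to0$ and $\liminf\Gamma\ge k/2$.*

*Proof.* See Appendix VI-D. ∎

## V. Concluding Remarks

We determined what scheduling and pumping can achieve in a quantum Jackson network with exponential coherence times. On a single-source tandem, the scheme of [1] is within a bounded factor of the optimum exactly when $v$ is bounded. With many sources, it can be far from optimal even when $v$ is small.

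We have not optimized the constant $c$, which our proof makes large, or the exponent $1/22$. Finding the best constant in Theorem 4 remains open. Our converse does not cover adaptive routing, or nodes that detect erasures and drop the erased qubits.

## VI. Appendix

### A. Proof of Proposition 1

For $0\le\lambda<\mu$, put

$$y(\lambda)=\lambda N'(\lambda)-N(\lambda)=\sum_i\frac{\lambda^2}{(\mu_i-\lambda)^2}.$$

Let $t_0=N'(0)=\mathbb EG_1$. Then $f=0$ on $[0,t_0]$. At $t=N'(\lambda)$ we have $f(t)=y(\lambda)$ and $f'(t)=\lambda$. We use four facts.

**(F1)** The time $G_{a+b}$ is at least the passage time through the first $a$ columns of the lattice, and at least that through the next $b$. These two times are independent, so

$$\mathbb P(D(t)\ge a+b)\le\mathbb P(D(t)\ge a)\,\mathbb P(D(t)\ge b).$$

Summing over $a\ge1$ and $b\ge0$ gives $\mathbb E[D(D+1)]\le2\bar D(1+\bar D)$.

**(F2)** A variable with a log-concave density falls on each side of its mean with probability at least $1/e$ [14]. This applies to $G_1$, a sum of independent exponentials. Together with (F1), it gives

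$$\bar D(t)\le\sum_{n\ge1}\mathbb P(G_1\le t)^n\le e\,\mathbb P(G_1\le t)\qquad(t\le t_0).$$

**(F3)** We have $\bar D'\le\mu$. Indeed, common clocks preserve the coordinatewise order of queue lengths, and the initial state is minimal. Hence $\bar D'(t)=\mu_m\mathbb P(\text{node }m\text{ is nonempty at }t)$ is nondecreasing. Also $\bar D(t)\le\mu t$, because each delivery uses a tick of the slowest node.

**(F4)** Let $A_0=0,A_1,\dots$ be the partial sums of i.i.d. unit exponentials, independent of $(G_n)$. For $0<\lambda<\mu$, set

$$M(\lambda)=\sup_{n\ge1}\{\lambda G_n-A_{n-1}\}.$$

Consider the stationary FCFS tandem with arrival rate $\lambda$ and nodes in the order $m,\dots,1$. Number its customers backwards, so that customer $n$ arrives at time $-A_{n-1}/\lambda$. Iterating Lindley's recursion shows that the sojourn time of customer 1 is $M(\lambda)/\lambda$. This sojourn time is a sum of independent exponentials of rates $\mu_i-\lambda$ [13]. Therefore

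$$\mathbb EM(\lambda)=N(\lambda),\qquad\operatorname{Var}M(\lambda)=y(\lambda).$$

*Lower bound:* Taking $n=D(t)+1$ gives $M(\lambda)\ge\lambda t-A_{D(t)}$. Since $\mathbb EA_{D(t)}=\bar D(t)$, we obtain $\bar D(t)\ge f(t)$.

*Upper bound:* Put $\eta=\varepsilon/9$, $y_0=1152\,\eta^{-10}$ and $t_1=N'((1-\eta)\mu)$. We first prove that

$$\bar D(t)\le(1+9\eta)f(t)\quad\text{if }t\le t_1\text{ and }f(t)\ge y_0.\tag{6}$$

Write $t=N'(\lambda)$ and $y=y(\lambda)=f(t)$. Set $\delta=\lambda\eta^2/4$ and $\lambda_j=\lambda+j\delta$ for $j=1,2$. Since $\lambda\le(1-\eta)\mu$, we have $\mu_i-\lambda_2\ge(1-\eta/2)(\mu_i-\lambda)$. Thus $\lambda_2<\mu$ and

$$y(\lambda_2)\le\Big(\frac{1+\eta^2/2}{1-\eta/2}\Big)^2y\le(1+\eta)^2y.$$

For $\lambda'\in(\lambda_2,\mu)$ and all $n$,

$$\lambda_2G_n-A_{n-1}\le M(\lambda')-(\lambda'-\lambda_2)G_n.$$

The right side tends to $-\infty$, so the supremum defining $M(\lambda_2)$ is attained at some index $\nu$. Put $n=\nu$, take expectations, and let $\lambda'\downarrow\lambda_2$. This gives $\mathbb EG_\nu\le N'(\lambda_2)$, and hence

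$$\mathbb EA_{\nu-1}=\lambda_2\mathbb EG_\nu-N(\lambda_2)\le y(\lambda_2).$$

Next, $M(\lambda_1)\ge M(\lambda_2)-\delta G_\nu$, so

$$G_\nu\ge Q:=\frac{M(\lambda_2)-M(\lambda_1)}{\delta}.$$

Both $N$ and $N'$ are convex, and $N''(\lambda)\ge2y/\lambda^2$. Consequently,

$$\mathbb EQ\ge N'(\lambda_1)\ge t+2\delta y/\lambda^2.$$

By (F4), the standard deviation of $Q$ is at most $2\sqrt{y(\lambda_2)}/\delta\le3\sqrt y/\delta$. Chebyshev's inequality yields

$$\mathbb P(G_\nu\le t)\le\frac{9\lambda^4}{4\delta^4y}=\frac{576}{\eta^8y}\le\frac{\eta^2}{2}.$$

If $G_\nu>t$, then $D(t)\le\nu-1$. On the complementary event we use Cauchy–Schwarz, with $\mathbb EA_D^2=\mathbb E[D(D+1)]\le2(1+\bar D)^2$ from (F1). We obtain

$$\bar D(t)=\mathbb EA_{D(t)}\le(1+\eta)^2y+\eta\,(1+\bar D(t)).$$

Since $y\ge1$ and $\eta\le1/2$, this gives

$$\bar D(t)\le\frac{1+3\eta+\eta^2}{1-\eta}\,y\le(1+9\eta)y,$$

which is (6).

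We now show that, for all $t$,

$$\bar D(t)\le(1+9\eta)f(t)+6y_0.\tag{7}$$

First let $t\le t_1$. There are two cases.

- Suppose $f(t_1)\ge y_0$. Then (6) covers the times with $f(t)\ge y_0$. At earlier times, monotonicity gives $\bar D(t)\le(1+9\eta)y_0$.
- Suppose $f(t_1)<y_0$. We have
$$N'(\lambda)-N'(0)=\sum_i\frac{\lambda(2\mu_i-\lambda)}{\mu_i(\mu_i-\lambda)^2}\le\frac{2y(\lambda)}{\lambda},$$
so $\mu(t_1-t_0)\le4y_0$. By (F2) and (F3), $\bar D(t)\le e+4y_0$.

For $t\ge t_1$, we have $(1+9\eta)f'(t)\ge(1+9\eta)(1-\eta)\mu\ge\bar D'(t)$, so (7) continues to hold.

Finally, for $t\ge t_0$ we have $6y_0\le6ey_0\,\mathbb P(G_1\le t)$, and for $t\le t_0$ we use (F2). This proves the proposition with $c_0=6e\cdot1152\cdot9^{10}$. ∎

### B. Proofs of Theorem 2 and Corollary 1

Define

$$B=\kappa\,\mathbb Ee^{-\kappa G_1}=\kappa\prod_i\frac{\mu_i}{\mu_i+\kappa},\qquad F=\kappa^2\int_0^\infty e^{-\kappa t}f(t)\,dt.$$

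Since $f(t)=\int_0^\mu(t-N'(\lambda))_+\,d\lambda$, we also have

$$F=\int_0^\mu e^{-\kappa N'(\lambda)}\,d\lambda.$$

Theorem 1 and Proposition 1 give

$$\max\{B,F\}\le C^*\le(1+\varepsilon)F+c_0\varepsilon^{-10}B.\tag{8}$$

*Comparison of $F$ with $C_P$:* The mean FCFS delay $T(\lambda)=\sum_i(\mu_i-\lambda)^{-1}$ is convex. Let $\ell\in(0,\mu)$ maximize $\lambda e^{-\kappa T(\lambda)}$, so that $T'(\ell)=1/(\kappa\ell)$. With $a=T(\ell)-1/\kappa$, the tangent at $\ell$ gives $T(\lambda)\ge a+\lambda/(\kappa\ell)$. As $N(\lambda)=\lambda T(\lambda)$, it follows that $f(t)\le\kappa\ell(t-a)_+^2/4$. Integrating,

$$F\le\frac\ell2e^{-\kappa a}=\frac e2\,\ell e^{-\kappa T(\ell)}\le\frac e2\,C_P.\tag{9}$$

The last step applies $e^{-x}\le1/(1+x)$ to each node.

*Comparison of $B$ with $C_P$:* Put $z=\lambda/\kappa$ and $\alpha=\kappa/(\mu+\kappa)$, and note that $\alpha\le\min\{1,\sqrt v\}$. From (1),

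$$\frac{C_t(\lambda)}B=z\prod_i\Big(1-\frac{\lambda\kappa}{\mu_i(\mu_i+\kappa-\lambda)}\Big).\tag{10}$$

The right side is at most $ze^{-vz}\le1/(ev)$, and at least $z\big(1-\frac{vz}{1-\alpha z}\big)$. The choice $z=1/(2v+\alpha)$ has $\lambda<\mu$, because $v+\alpha\ge\kappa/\mu$. It makes the lower bound equal to $z/2$. Therefore

$$ev\le B/C_P\le4v+2\alpha.\tag{11}$$

For identical nodes with $m\to\infty$ and $m\kappa/\mu\to\infty$, the choice $z=1/v$ is eventually admissible. Each factor of the product in (10) is then $1-(1+o(1))/m$, so

$$C_P\sim B/(ev).\tag{12}$$

*The bounds:* The inequality $\Gamma\ge ev$ follows from (8) and (11). For $v\le1$, (8), (9) and (11) give

$$\Gamma\le(1+\varepsilon)\frac e2+6c_0\varepsilon^{-10}\sqrt v.$$

Taking $\varepsilon=v^{1/22}$ proves (4).

For the upper bound in (3), use (F1) and then Proposition 1 with $\varepsilon=1$:

$$\begin{aligned}\bar D(t)&\le\mathbb P(G_1\le t)+\mathbb P(G_2\le t)(1+\bar D(t))\\&\le\mathbb P(G_1\le t)+(1+c_0)\,\mathbb P(G_2\le t)+2f(t).\end{aligned}$$

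The time $G_2$ is at least the average of two independent copies of $G_1$. With $x_i=\kappa/\mu_i$, we have $v=\sum_ix_i^2/(1+x_i)$, and so

$$\kappa\,\mathbb Ee^{-\kappa G_2}\le\kappa\prod_i\Big(1+\frac{x_i}2\Big)^{-2}=B\prod_i\Big(1+\frac{x_i^2}{4(1+x_i)}\Big)^{-1}\le\frac B{1+v/4}.$$

By (11), this is at most $16C_P$. Integrating the bound on $\bar D$ and using (9), we get

$$\Gamma\le B/C_P+16(1+c_0)+e.\tag{13}$$

Together with (11), this proves (3).

*Sharpness:* For the constant $e$, take $\kappa=\mu_i=1$ and let $m\to\infty$. Then $v\to\infty$, and (12) and (13) give $\Gamma\sim ev$.

For the constant $4$, take $m=1$ and let $\kappa/\mu\to\infty$. Then $C^*=\mu$ and $C_P\le\mu^2/(4\kappa)$, so $\Gamma\ge4\kappa/\mu\ge4v$, while $v\to\infty$.

For the constant $e/2$, take $\mu_i=1$ and $\kappa=m^{-3/4}$, and put $x=m\kappa=m^{1/4}$. Then $v\to0$, and (12) gives $C_P\sim e^{-x}/(ex)$. By Theorem 1 and (8), Poisson pumping at rate $1/2$ achieves at least

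$$\int_0^{1/2}\exp\Big(-\frac x{(1-\lambda)^2}-\frac{\kappa/2}{(1/2-\lambda)^2}\Big)d\lambda\ \ge\ (1-o(1))\frac{e^{-x}}{2x}.$$

Here we substituted $\lambda=z/x$ and used Fatou's lemma. Hence $\Gamma\to e/2$. ∎

For the remark after Theorem 2, the first term of (2) with an extra node of rate $\mu/2$ is $B\mu/(\mu+2\kappa)$. When $\kappa\le\mu$, this is at least $evC_P/3$ by (11).

*Proof of Corollary 1:* Rescale time so that $\mu=1$. We use the theorem of Baryshnikov [15]: for independent standard Brownian motions $X_i$,

$$\max_{0=s_0\le\dots\le s_n=1}\ \sum_{i=1}^n\big(X_i(s_i)-X_i(s_{i-1})\big)\overset{d}{=}L_n.$$

(a) Let $P_i$ count the ticks of node $i$. Iterating the one-node reflection formula gives

$$D(t)=\min_{0=s_0\le\dots\le s_m=t}\ \sum_iP_i(s_{i-1},s_i].$$

By Donsker's theorem, $(t-D(t))/\sqrt t$ converges in law to $L_m$. By Doob's inequality, it is bounded in $L^2$ uniformly in $t>0$. So its mean is bounded and converges to $\mathbb EL_m$. Dominated convergence in

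$$1-C^*=\kappa^2\int_0^\infty e^{-\kappa t}(t-\bar D(t))\,dt$$

gives the first claim, since $\int_0^\infty e^{-r}\sqrt r\,dr=\sqrt\pi/2$.

For the second claim, the choice $\lambda=1-\sqrt{m\kappa}$ gives $C_P\ge(1-\sqrt{m\kappa})^2$. Bernoulli's inequality gives

$$C_P\le\max_\lambda\frac{\lambda(1-\lambda)}{1-\lambda+m\kappa}=\big(\sqrt{1+m\kappa}-\sqrt{m\kappa}\big)^2.$$

(b) For fixed $n$, the variable $(G_n-m)/\sqrt m$ converges in law to the Brownian maximum above [11]. The bound $\mathbb P(G_n\le t)\le\mathbb P(G_1\le t)^n$ allows summation over $n$, so

$$\bar D(m+z\sqrt m)\to\sum_n\mathbb P(L_n\le z).$$

Since $N(\lambda)\ge m\lambda+m\lambda^2$, we have $f(m+z\sqrt m)\le z_+^2/4$. For $z<0$, Chernoff's bound gives $\mathbb P(G_1\le m+z\sqrt m)\le e^{-z^2/2}$. Proposition 1 therefore justifies dominated convergence in (2), and

$$C^*\sim\kappa e^{-\kappa m}\sum_n\mathbb Ee^{-\sqrt\theta L_n}.$$

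Finally, $v\to\theta$ and $B\sim\kappa e^{-\kappa m+\theta/2}$. Now apply (12). ∎

### C. Proof of Theorem 3

Let $Z_s$ be the number of unerased qubits of source $s$ delivered by time $H$. The record of all movements and erasures is independent of the messages. Given this record, message $s$ affects only a received system of dimension $2^{Z_s}$. Holevo's bound and Fano's inequality show that achievable rates satisfy $R_s\le\liminf\mathbb EZ_s/H$.

Conversely, suppose that $Z_s/H\to r_s$ in probability for every $s$. Encode uniformly random binary codewords in orthogonal states. A wrong codeword agrees with the received bits with conditional probability $2^{-Z_s}$, so $r$ lies in the capacity region. It therefore suffices to count unerased qubits.

*Upper bound:* Fix $w$ and a policy. Let $Y(u,t)$ be the number of qubits with stamp greater than $u$ that are delivered by time $t$. We claim that

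$$\mathbb EY(u,t)\le\bar D_w(t-u),\tag{14}$$

where $\bar D_w$ vanishes on negative arguments.

We use the standard coupling by routing lists [16]. Fix $u$, and call a qubit *young* if its stamp exceeds $u$. Give each source and each node an i.i.d. list of routing draws, read in order by young qubits only. Other qubits use separate lists. The policy does not see unread draws, so the law of the process is unchanged.

Run the reference network from time $u$, with source $s$ switched on at $u+\tau_s$. Use the same clocks and Poisson insertions, extended to negative times if necessary, and use the lists of the young qubits. Let $U_i$ count the young qubits released by node $i$ under the policy, and let $U_i^*$ count the releases of node $i$ in the reference network. We show by induction over the ticks that $U_i\le U_i^*$ for all $i$.

Suppose these inequalities hold just before a tick of node $i$. Both systems read initial segments of the same lists, so the reference node has received at least as many qubits as the controlled node has received young ones. Under free pumping this also holds, because a node that has received a young qubit directly from a source has unlimited supply in the reference network. If $U_i=U_i^*$ and the policy releases a young qubit, then the reference node is nonempty and releases one too. This completes the induction. Deliveries are read from the same lists, so (14) follows.

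A qubit of source $s$ with stamp $\beta$, delivered at time $t'\le H$, contributes $e^{-\kappa(t'-\beta)}$ to the conditional mean of $w_sZ_s$. Moreover,

$$e^{-\kappa(t'-\beta)}=\kappa^2\int_{-\infty}^\beta\int_{t'}^\infty e^{-\kappa(t-u)}\,dt\,du.$$

Summing over the qubits gives

$$\sum_sw_s\mathbb EZ_s=\int_{-\infty}^H\Big(\kappa^2\int_{\mathbb R}e^{-\kappa(t-u)}\,\mathbb EY(u,t\wedge H)\,dt\Big)du.$$

By (14), the expression in parentheses is at most $h(w)$. Choose $\tau$ larger than every finite $\tau_s$. For $u<-\tau$ we have $Y(u,\cdot)=Y(-\tau,\cdot)$, so the expression is at most $e^{\kappa(u+\tau)}h(w)$. Hence

$$\sum_sw_s\mathbb EZ_s\le(H+\tau+1/\kappa)\,h(w),$$

which proves the converse.

*Achievability:* Consider Poisson pumping first, and attach a routing draw to each tick and each insertion. Discard the qubits of sources with $w_s=0$, and always release the qubit with the largest stamp.

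For every $u$, the qubits with stamp greater than $u$ are unaffected by the others. The policy is therefore well defined on the whole time axis, as a shift-covariant function of the marked Poisson processes. Qubits inserted after time $\tau$ move exactly as they do in the system started at time 0.

Let $W_s\in(0,\infty]$ be the stationary sojourn time for source $s$, taken to be infinite if the qubit is never delivered. Put $r_s=\lambda_s\mathbb Ee^{-\kappa W_s}$. The ergodic theorem gives $Z_s/H\to r_s$ almost surely. For the lower limit, count only sojourn times below a fixed level and then let that level increase.

The qubits with positive stamps form the reference network. Campbell's formula thus gives

$$\bar D_w(t)=\sum_s\lambda_s\,\mathbb E(t-\tau_s-W_s)_+.$$

Integrating against $\kappa^2e^{-\kappa t}$ yields $h(w)=\sum_sw_sr_s$.

Under free pumping, use Poisson insertions at a common rate $\Lambda$. Fix $t$, and cut $[0,t]$ at the ticks and the switching times. With probability tending to one as $\Lambda\to\infty$, each active source feeds each of its entry nodes in every resulting interval. On that event, the Poisson and free reference networks release qubits at the same ticks. Deliveries never outnumber ticks, so dominated convergence shows that the Poisson value of $h(w)$ tends to the free value.

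In both settings, the capacity region is closed, convex by time sharing, and closed under lowering rates. Its support function equals $h$ on $[0,1]^{\mathcal S}$, and this determines it. ∎

### D. Proof of Theorem 4

*Upper bound:* Let $C_{P,s}$ be the maximum of (1) for the route of source $s$ alone. The parameter of that route is at most $v$. Theorem 3 with $w$ a unit vector, followed by (4), gives

$$R_s\le(e/2+cv^{1/22})\,C_{P,s}\qquad\text{for all }R\in\mathcal C^*.$$

By time sharing, the vector $(C_{P,s}/k)_s$ belongs to $\mathcal C_P$. This proves the bound.

*Construction:* Let $\kappa=1$ and $n\to\infty$. Join $k$ segments in series. Segment $j$ has $n^{j+2}$ nodes of rate $n^{j+1}$, and source $j$ feeds its first node. Segment $j$ contributes $v_j\sim n^{-j}$ to $v$, so $v\to0$.

The total mean service time on route $j$ is $\sigma_j=(k-j+1)n$. Choose the weights $w_j=e^{-\tau_j}$, where

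$$\tau_j=kn+j\ln n-\sigma_j\ge0.$$

Consider any vector of the form (5), and put $z_j=\lambda_jv_j$. Every node of segment $l$ has $\xi_i\ge\lambda_l$. The product of $\mu_i/(\mu_i+1)$ along route $j$ is $(1+o(1))e^{-\sigma_j}$. Factoring as in (10), we obtain, uniformly in the pumping rates,

$$\sum_jw_jr_j\le(1+o(1))e^{-kn}\sum_jz_je^{-(z_j+\dots+z_k)}\le(1+o(1))e^{-kn}.\tag{15}$$

For the last inequality, bound $z_j$ by $e^{z_j}-1$ and telescope. By linearity, (15) holds on all of $\mathcal C_P$.

Let $N_j$ and $f_j$ be the functions $N$ and $f$ for route $j$. Switching on further sources can only increase deliveries, by the monotonicity used in (F3). Proposition 1 then gives $\bar D_w(t)\ge f_j(t-\tau_j)$ for every $j$.

For $0\le x<\ln n$, take $\lambda=xn^j/2$. Uniformly in $x$,

$$N_j(\lambda)-\lambda\sigma_j=\sum_{l\ge j}\frac{n^{l+2}\lambda^2}{n^{l+1}(n^{l+1}-\lambda)}=(1+o(1))\lambda^2n^{-j}.$$

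It follows that

$$\bar D_w(kn+j\ln n+x)\ge f_j(\sigma_j+x)\ge(1-o(1))\,n^jx^2/4.$$

These $k$ time intervals are disjoint, so

$$h(w)\ge(1-o(1))\,ke^{-kn}\int_0^{\ln n}e^{-x}\frac{x^2}4\,dx=(1-o(1))\frac k2e^{-kn}.$$

Comparing with (15) gives $\liminf\Gamma\ge k/2$. ∎
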